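# A Short Proof of the Optimality of Spatially Coherent Matching on a Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Boykov and Huttenlocher on spatially coherent matching (SCM). The theorem says that when the features of an object form a chain, and the weight on neighboring features is tied to the coherence radius, SCM minimizes a partly linearized version of their Markov random field energy. The original proof finds the best configuration of every size and then optimizes over the size. We replace both steps with the observation that a subset of the matchable features cannot have a larger erosion than the whole set. This bounds the energy of all configurations at once, and the output of SCM attains the bound. The argument covers open and closed chains and gives the minimum value.

## 1 Introduction

In this paper we revisit the theorem that connects spatially coherent matching to Bayesian estimation. Boykov and Huttenlocher [1] (see also [2]) model the matched and unmatched features of an object as a Markov random field. Their SCM technique refines the Hausdorff fraction [4] by counting only those matchable features that are far from every unmatchable one. Theorem 1 of [1] states that, for a chain of features and a suitable neighbor weight, this count decides exactly which configuration minimizes an approximation to the posterior energy.

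The proof in [1], which is the only earlier one we know, has four steps. It first determines the least number of discontinuities in a configuration of each size, by sorting the groups of matchable features and filling them greedily. It then minimizes the resulting sawtooth function of the size. Next it compares the minimizer with the empty configuration. Finally it translates that comparison into the SCM test.

Our proof solves no intermediate optimization problem. The idea is to apply the SCM count to an *arbitrary* configuration. On a chain with coherence radius $R$, each discontinuity removes at most $R$ features from the count, and the count can only increase when features are added. These two facts make the first two steps unnecessary. Two elementary ingredients are shared with [1], and we prove both here. One is to treat configurations below and above the threshold size separately, as in its Lemma 2. The other is to count $R$ features per discontinuity, which its Lemma 3 does for the SCM configuration alone.

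Erosion is a standard operation of mathematical morphology [6], and its link with perimeter and area is familiar in the plane. Duval, Aujol and Gousseau [3] solve the TV-$L^1$ problem for convex shapes by an opening followed by a test. Leonardi and Saracco [5] use inner parallel sets to describe minimizers of perimeter minus a multiple of area in suitable Jordan domains without necks. Equation (5) below is a discrete one-dimensional counterpart of the Steiner formulas used in that literature. We rely on none of these results.

Section 2 defines the energy and the SCM technique. In Section 3 we state and prove the theorem, and in Section 4 we look at some special cases.

## 2 The Recognition Framework

We recall the setting of [1]. The location $L$ of the object is fixed throughout.

### 2.1 The Energy

The object has features $M=\{1,\dots,m\}$. The neighborhood system is a graph on $M$, with graph distance $\gamma$. It is a *chain* if it is a path or a cycle. The image determines a set $M_L\subseteq M$ of *matchable* features, which for our purposes is arbitrary.

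We identify a configuration with its set $A\subseteq M$ of matched features, so the configuration $\bar 0$ of [1] is $\emptyset$. Let $b(A)$ be the number of *discontinuities* of $A$, that is, edges with exactly one endpoint in $A$. The connected components of $A$ are called its *groups*.

For $A\subseteq M_L$ the energy of [1] is $\beta_N\, b(A)+h(|A|)$, where

$$h(x)=h_0+\beta x(K-x).$$

Here $\beta>0$ is the interaction between all pairs of features, and $\beta_N\ge 0$ is the extra interaction between neighbors. In terms of the model parameters of [1], the constants are $h_0=m(\alpha-\ln C_0)$ and $K=m-\beta^{-1}\bigl(\alpha+\ln\frac{C_1}{rC_0}\bigr)$. As in [1], we assume $K>0$.

The theorem concerns the approximation in which the parabola is replaced by a line beyond $K$:

$$
\tilde H_L(A)=\beta_N\, b(A)+h_0+
\begin{cases}
\beta\,|A|\,(K-|A|) & \text{if } |A|\le K,\\
\beta\, m\,(K-|A|) & \text{if } |A|> K.
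\end{cases}
\tag{1}
$$

If $A\not\subseteq M_L$ then $\tilde H_L(A)=\infty$.

### 2.2 Spatially Coherent Matching

Fix an integer $R\ge0$. The *boundary* $B_L$ consists of the features of $M_L$ within distance $R$ of some feature outside $M_L$. The SCM score is $N=|M_L|-|B_L|$, and the SCM test is

$$N>K. \tag{2}$$

If the test fails, SCM returns $\emptyset$. If it succeeds, SCM returns

$$\tilde A=\text{the union of the groups of } M_L \text{ that are not contained in } B_L. \tag{3}$$

This is the configuration called $\tilde S$ in [1].

## 3 Energy Minimization

**Theorem 1** (Boykov and Huttenlocher [1]) *Let the neighborhood system be a chain, let $\beta>0$ and $K>0$, and let $\beta_N=R\beta m$. If (2) holds then $\tilde A$ minimizes $\tilde H_L$. If (2) fails then $\emptyset$ minimizes $\tilde H_L$.*

The proof rests on one inequality.

**Lemma 1** *On a chain, every $A\subseteq M_L$ satisfies*

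$$|A|-R\,b(A)\le N, \tag{4}$$

*with equality for $A=\tilde A$.*

PROOF: Let $c(A)$ be the size of the erosion of $A$, that is, the number of features $i$ whose ball $\{j:\gamma(i,j)\le R\}$ lies in $A$. Then $c$ is monotone under inclusion, and $c(M_L)=N$. Balls are connected and no edge joins two groups of $A$, so $c(A)$ and $b(A)$ are the sums of $c(G)$ and $b(G)$ over the groups $G$ of $A$.

A group $G$ is a run of consecutive features, and a path can leave it only through one of the $b(G)\le 2$ discontinuities at its ends. Erosion therefore deletes $R$ features from each such end, or deletes all of $G$ if there are too few. Thus

$$c(G)=\max\{0,\ |G|-R\,b(G)\}. \tag{5}$$

Summing over the groups of $A$ gives

$$|A|-R\,b(A)\;=\;\sum_G\bigl(|G|-R\,b(G)\bigr)\;\le\;\sum_G c(G)\;=\;c(A)\;\le\;c(M_L)\;=\;N .$$

By (3), the groups of $\tilde A$ are exactly the groups of $M_L$ with $c(G)>0$. For $A=\tilde A$ the first inequality is then an equality by (5). So is the second, because the omitted groups have $c(G)=0$. ■

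PROOF OF THEOREM 1: It suffices to minimize $E(A)=(\tilde H_L(A)-h_0)/(\beta m)$ over $A\subseteq M_L$. By (1) and Lemma 1,

$$
\begin{aligned}
E(A)&=R\,b(A)+\tfrac{1}{m}|A|\,(K-|A|)\;\ge\;0 &&\text{if } |A|\le K,\\
E(A)&=K-\bigl(|A|-R\,b(A)\bigr)\;\ge\;K-N &&\text{if } |A|>K.
\end{aligned}
$$

Hence $E(A)\ge\min\{0,K-N\}$ for every $A\subseteq M_L$. If $N\le K$, this bound is attained by $E(\emptyset)=0$. If $N>K$, then $|\tilde A|=N+R\,b(\tilde A)>K$, so the second line applies and the bound is attained by $E(\tilde A)=K-N$. ■

Under the hypotheses of the theorem, the proof also gives the minimum value:

$$\min_A\tilde H_L(A)=h_0-\beta m\max\{0,\,N-K\}.$$

## 4 Discussion of Special Cases

### 4.1 Open and Closed Chains

The calculation in [1] assumes $M_L\neq M$ and charges two discontinuities to each group, as is appropriate on a closed chain. Equation (5) needs neither restriction. A proper group containing an endpoint of an open chain has $b(G)=1$, and the group $G=M$ has $b(G)=0$. The case $R=0$ is included as well. There $N=|M_L|$, and (2) is the Hausdorff test.

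### 4.2 Neighborhood Systems with Branches

The chain hypothesis enters only through (5), and it cannot simply be dropped. Consider a star with center $1$ and leaves $2,3,4$. Take $M_L=\{1,2,3\}$, $R=2$, $K=\tfrac12$ and $\beta_N=R\beta m$. Every matchable feature is within distance $2$ of feature $4$, so $N=0$ and SCM returns $\emptyset$. However, $b(M_L)=1$, and so

$$E(M_L)=\tfrac12-(3-2)=-\tfrac12<E(\emptyset).$$

Here a single discontinuity erodes more than $R$ features.

## 5 Conclusion

We have shown that, on a chain, the SCM score is the largest value of $|A|-R\,b(A)$ over all sets $A$ of matchable features. The reason is that erosion is monotone and removes at most $R$ features per discontinuity. When $\beta_N=R\beta m$, the optimality of SCM for the approximate energy $\tilde H_L$ follows directly, without ordering the groups or finding the best configuration of each size.
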